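# Approximation Algorithms and Lower Bounds for Assortment and Trim Loss Minimization with Unrotated Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A limited assortment of rectangular stock sizes is to be chosen from a given list, so as to meet a demand for $m$ item sizes with minimum total area. Each stock is cut into unrotated items of one size. Arbib and Marinelli proved that using one stock size per item size causes a relative error of at most $C/(\gamma d)$, where $C$ is the largest stock area, $\gamma$ the least area spent per item and $d$ the least demand. Their method reaches this bound by solving an NP-hard $p$-median model.

We replace the bound by $\min\{1,\theta\}$, where $\theta\le C/(\gamma d)$ depends on an average demand. For every fixed $\varepsilon>0$ we obtain error at most $\theta+\varepsilon$ in polynomial time. On instances with $\theta\le\theta_0$, for any fixed $\theta_0>0$, the infimum of the polynomial-time approximation ratios is exactly $1+\min\{1,\theta_0\}$, unless P = NP. If the number of items per stock is bounded by a constant and stock sizes may be mixed, there is a polynomial-time approximation scheme for arbitrary demands.

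*Key words:* Assortment Problem, Trim Loss, $p$-Median Problem, Approximation Scheme, Hardness of Approximation.

## 1 Introduction

A manufacturer who cuts small rectangles (items) from large ones (stocks) can seldom keep every convenient stock size. In the glass plant studied by Arbib and Marinelli [1], each stock is cut into items of one size, and at most $p$ stock sizes, with at most $q$ distinct widths, may be used. The demand must be met with the least total area.

The main theorem of [1] (Theorem 4 there) states that cutting each item size from a single stock size raises the optimum by a fraction of at most

$$
\frac{C}{\gamma d}. \tag{1}
$$

Here $C$ is the largest stock area, $d$ is the least of the demands $d_i$, and $\gamma=\min_i\gamma_i$, where $\gamma_i$ is the least stock area per item achievable for size $i$. With this restriction the problem becomes a $p$-median model with side constraints. That model is also NP-hard [1, Theorem 8], so bound (1) does not come with a polynomial algorithm.

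This paper asks which error can be guaranteed in polynomial time. For an instance with $m$ item sizes, put

$$
\Gamma=\sum_i\gamma_id_i,\qquad \theta=\frac{mC}{\Gamma}\le\frac{C}{\gamma d}. \tag{2}
$$

A small refinement of the argument in [1] lowers (1) to $\min\{1,\theta\}$ (Proposition 3). Our main results are the following, where $\varepsilon>0$ is fixed and items are not rotated.

(i) A solution with one stock size per item size and relative error at most $\theta+\varepsilon$ can be found in polynomial time. Error at most $\min\{1,\theta\}+\varepsilon$ can be reached in polynomial time if $\theta$ is bounded, and in quasi-polynomial time in general (Theorem 8).

(ii) If a stock yields at most a constant number of items, error at most $\varepsilon$ can be reached in polynomial time by mixing stock sizes, whatever the demands (Theorem 9).

(iii) Unless P = NP, the bounds in (i) are optimal when yields are unrestricted, even for algorithms that mix stock sizes. Error $\min\{1,\theta_0\}-\varepsilon$ cannot be guaranteed in polynomial time on instances with $\theta\le\theta_0$, and the term $\varepsilon$ in $\theta+\varepsilon$ cannot be dropped (Theorem 11).

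The next example shows that the single-stock restriction can cost as much as these bounds allow.

**Example 1** Let $N\ge1$ and $a\ge3$ be integers. We need $Na+1$ items of size $2\times2$, and may use stocks of sizes $2a\times2$ and $3\times3$. Taking $N$ long stocks and one square stock uses area $4aN+9$. The best solution with a single stock size takes $N+1$ long stocks, of area $4aN+4a$. As $a$ grows, both $\theta$ and the relative difference of these areas tend to $1/N$. □

We next specify the model (§1.1) and review earlier work (§1.2). Section 2 contains the formal problem and the existence bound (§2.1), the two tools behind the algorithms (§2.2 and §2.3), the algorithms (§2.4) and the lower bounds (§2.5). Section 3 evaluates $\theta$ on the plant data of [1].

### 1.1 Basic features of the model

The feasible stock sizes form an arbitrary, explicitly given list. Sizes and demands are encoded in binary, and both $p$ and $q$ are part of the input. Our solutions never exceed either limit.

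Items keep their orientation, so a stock is cut as a grid. This convention gives the figures of Example 1 in [1], and our algorithms depend on it. As in (1), errors refer to the total area used and not to the trim loss alone.

The exponents of our running times grow very quickly with $1/\varepsilon$. The algorithms settle a question of approximability and are not proposed for plant operation.

### 1.2 Related problems

The closest work is [1]; see also the journal article [2] on the same application. In [3], Arbib and Marinelli treat a wider class of assortment problems by branch-and-price. They obtain exact solutions, and approximate ones whose error vanishes as the least demand grows. Stock defects are studied in [4]. Dynamic programming for one-dimensional assortment goes back at least to Sadowski [15]. We know of no earlier polynomial algorithm that approaches (1), and of no matching lower bound. Algorithms for metric $p$-median do not apply directly, since the costs here are not metric and the widths are limited separately.

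Our algorithms give up accuracy on a small share of the instance so that dynamic programming becomes possible. This is the principle of Baker's method [7] and of Dvořák's fractional fragility [10]; see [13] for its use in valued constraint satisfaction. The decomposition in §2.3 combines two familiar devices. One is min-wise hashing [8]. The other is the near invariance under multiplication of sets of integers with bounded prime exponents (Følner sets).

The lower bound starts from Label Cover [6], [14], with a covering gadget of the kind used by Arora, Babai, Stern and Sweedyk [5]. The gadget is composed with itself, in the spirit of Halperin and Krauthgamer [11]. Couëtoux, Nakache and Vaxès [9] proved a related result: collecting distinct labels along a path in an acyclic digraph admits no constant approximation ratio unless P = NP. We need a special form of such a gap and prove it directly. Encoding incidence by divisibility is an idea from [1, Theorem 8].

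## 2 Problem formulation and approximation

Let $I$ be a set of $m$ item sizes and $J$ a set of $n$ stock sizes. Each $j\in I\cup J$ has positive integer width $w_j$ and height $h_j$. Each $i\in I$ has a positive integer demand $d_i$. The area of stock $j$ and its *yield* for item $i$ are

$$
c_j=w_jh_j,\qquad a_{ij}=\left\lfloor \frac{w_j}{w_i}\right\rfloor\left\lfloor \frac{h_j}{h_i}\right\rfloor .
$$

An assortment $S\subseteq J$ is *admissible* if it has at most $p$ members and at most $q$ distinct widths.

**Problem 2** *Find integers $x_{ij}\ge0$ minimizing $c(x)=\sum_{i,j}c_jx_{ij}$, such that $\sum_ja_{ij}x_{ij}\ge d_i$ for all $i\in I$ and the stock sizes used form an admissible assortment.*

We consider feasible instances only. Let $L$ be the input length and $x^*$ an optimal solution, and write

$$
\operatorname{err}(x)=\frac{c(x)-c(x^*)}{c(x^*)}.
$$

The parameters in (2) are $C=\max_jc_j$ and $\gamma_i=\min\{c_j/a_{ij}:a_{ij}>0\}$. Every feasible solution spends area at least $\gamma_id_i$ on item $i$. Hence

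$$
c(x^*)\ge\Gamma,\qquad mC\le\theta\,c(x^*). \tag{3}
$$

### 2.1 The single-stock assumption

The $p$-median model of [1] is Problem 2 under the following restriction.

**Assumption 2.1** For every $i\in I$, just one of the variables $x_{ij}$ is positive.

For $a_{ij}>0$, let $f_{ij}=d_ic_j/a_{ij}$. Producing all of item $i$ from stock $j$ costs

$$
c_{ij}=c_j\lceil d_i/a_{ij}\rceil<f_{ij}+c_j. \tag{4}
$$

By optimality, $x^*_{ij}>0$ implies $a_{ij}>0$. Following [1], let $j_i$ minimize $c_j/a_{ij}$ among the stocks with $x^*_{ij}>0$.

**Proposition 3** *We have*

$$
\sum_if_{ij_i}\le c(x^*),\qquad \sum_ic_{j_i}\le\min\{1,\theta\}\,c(x^*). \tag{5}
$$

*Consequently, some feasible $x$ respecting Assumption 2.1 has $\operatorname{err}(x)<\min\{1,\theta\}$.*

*Proof.* The area $\sum_jc_jx^*_{ij}$ spent on item $i$ is at least $(c_{j_i}/a_{ij_i})\sum_ja_{ij}x^*_{ij}\ge f_{ij_i}$. It is also at least $c_{j_i}$. Summing over $i$, and using $\sum_ic_{j_i}\le mC$ together with (3), we get (5).

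Now produce each item $i$ from $j_i$. Only stock sizes used by $x^*$ occur, so this solution is feasible. Its error is bounded by (4) and (5). □

### 2.2 Representing an assortment by small sets

Fix an integer $K\ge2$ and put $\rho=1+1/K$. Let $R$ be the least integer with $\rho^{R-1}\ge K$. For $z>0$ write $\langle z\rangle=\lfloor\log_\rho z\rfloor$. Then

$$
\langle z'\rangle=\langle z\rangle\ \Rightarrow\ z'\le\rho z,
\qquad
\langle z'\rangle\ge\langle z\rangle+R\ \Rightarrow\ z'\ge Kz. \tag{6}
$$

Define the set of *thresholds*

$$
V=\{w_j:j\in J\}\cup\{kw_i:i\in I,\ 1\le k\le K\}.
$$

For $v\in V$, let $J_v$ be the set of stocks of width $v$, and let $v^+$ be the next larger threshold. An *$s$-profile* is a family $(P_v)_{v\in V}$ of sets of at most $s$ stocks such that

$$
P_v\subseteq P_{v^+}\cup J_v\qquad(v\in V). \tag{7}
$$

For the largest threshold, $P_{v^+}$ is read as empty.

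By (7), a stock $j$ occurring anywhere in a profile occurs in $P_{w_j}$. Thus $\bigcup_vP_v$ is an admissible assortment if and only if

$$
\sum_{v\in V}|P_v\cap J_v|\le p,\qquad \sum_{v\in V}\min\{1,|P_v\cap J_v|\}\le q. \tag{8}
$$

In that case we call the profile admissible.

**Proposition 4** *Let $S$ be an admissible assortment, partitioned into at most $\ell$ classes, and let $s=\ell R(R+1)$. There is an admissible $s$-profile with the following property. For all $v\in V$ and $j\in S$ with $w_j\ge v$, the set $P_v$ contains a stock $j'$ of the same class as $j$ such that*

*(a) $w_{j'}\ge v$, and either $w_{j'}\le\rho w_j$ or $w_{j'}\ge Kv$;*

*(b) $h_{j'}\ge h_j$, and either $h_{j'}\le\rho h_j$ or $h_{j'}\ge Kh_j$.*

*Proof.* Fix a linear order $\prec$ on $S$ along which heights do not decrease. Given $v$, group the stocks $j\in S$ with $w_j\ge v$ by their class and by the value

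$$
\omega_v(j)=\min\{\langle w_j\rangle,\ \langle v\rangle+R\}.
$$

There are at most $\ell(R+1)$ groups. Say that $j'$ *beats* $j$ at $v$ if they lie in the same group, $j\prec j'$, and $\langle h_{j'}\rangle-\langle h_j\rangle$ is either $0$ or at least $R$. This relation is a strict partial order. Let $P_v$ consist of the unbeaten stocks of all groups.

For two unbeaten stocks in one group, the values $\langle h\rangle$ differ by at least $1$ and at most $R-1$. Each group therefore contributes at most $R$ stocks, and $|P_v|\le s$.

To verify (7), take $j\in P_v\setminus J_v$. Then $w_j\ge v^+$. Equality of $\omega_{v^+}$ implies equality of $\omega_v$, so a stock beating $j$ at $v^+$ would also beat it at $v$. Hence $j\in P_{v^+}$. The profile uses only stocks of $S$, so it is admissible.

Finally, each $j\in S$ with $w_j\ge v$ equals or is beaten by some $j'\in P_v$. Since $\omega_v(j')=\omega_v(j)$, either $\langle w_{j'}\rangle=\langle w_j\rangle$ or $\langle w_{j'}\rangle\ge\langle v\rangle+R$. By (6), this gives (a). The condition on heights gives (b) in the same way. □

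We say that $j'$ *represents* $j$ at $v$. The next proposition shows that item $i$ finds a good representative at one of the thresholds $w_i,\dots,Kw_i$, and a tolerable one at $w_i$.

**Proposition 5** *Let $j\in S$, $a_{ij}>0$ and $k=\min\{K,\lfloor w_j/w_i\rfloor\}$. Let $j'$ represent $j$ at $kw_i$, and let $j''$ represent $j$ at $w_i$. Then $a_{ij'},a_{ij''}\ge1$, and*

$$
f_{ij'}\le\rho^2f_{ij},\qquad f_{ij''}\le4f_{ij}. \tag{9}
$$

*If all yields of the instance are smaller than $K$, then also*

$$
a_{ij'}\ge a_{ij},\qquad c_{j'}\le\rho^2c_j,\qquad c_{j''}\le\rho^2c_j. \tag{10}
$$

*Proof.* Both representatives have width at least $w_i$ and height at least $h_j\ge h_i$, so their yields are positive. For a stock $u$ with $a_{iu}>0$, write

$$
f_{iu}=d_i\alpha_u\beta_u,\qquad
\alpha_u=\frac{w_u}{\lfloor w_u/w_i\rfloor},\qquad
\beta_u=\frac{h_u}{\lfloor h_u/h_i\rfloor}.
$$

We have $w_i\le\alpha_u<2w_i$, and $\alpha_u\le\rho w_i$ if $w_u\ge Kw_i$. The analogous statements hold for $\beta_u$. In particular, $f_{ij''}\le4d_iw_ih_i\le4f_{ij}$.

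If $w_{j'}\ge Kw_i$, then $\alpha_{j'}\le\rho w_i\le\rho\alpha_j$. Otherwise $kw_i\le w_{j'}<Kw_i$. This gives $k=\lfloor w_j/w_i\rfloor$ and, by (a), $w_{j'}\le\rho w_j$. So again $\alpha_{j'}\le w_{j'}/k\le\rho\alpha_j$.

If $h_{j'}\ge Kh_j$, then $\beta_{j'}\le\rho h_i\le\rho\beta_j$. Otherwise $h_j\le h_{j'}\le\rho h_j$, and again $\beta_{j'}\le\rho\beta_j$. This proves (9).

Suppose that all yields are smaller than $K$. Then $j$, $j'$ and $j''$ have widths below $Kw_i$ and heights below $Kh_i$. The first alternatives in (a) and (b) must hold, which bounds the areas. Moreover $k=\lfloor w_j/w_i\rfloor$, so $w_{j'}\ge kw_i$ and $h_{j'}\ge h_j$ give $a_{ij'}\ge a_{ij}$. □

### 2.3 Ordering the thresholds

A dynamic program that scans $V$ in decreasing order can check (7) easily. However, it meets $w_i,2w_i,\dots,Kw_i$ at different times, and cannot afford to remember the corresponding sets for all items.

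We therefore visit threshold $v$ at a time $\mu(v)$, chosen so that the thresholds of most items are visited together. The visited thresholds will always form a bounded number of intervals. In the next statement, intervals are taken within $\mathbb Q_{>0}$.

**Proposition 6** *For every fixed $K\ge2$ there are a constant $\Lambda$ and a finite nonempty list $\mathcal M$ of polynomial-time computable maps $\mu:\mathbb Q_{>0}\to\mathbb Q_{>0}$ such that:*

*(a) for each $z$, at least a fraction $1-1/K$ of the maps satisfy $\mu(z)=\mu(2z)=\dots=\mu(Kz)$;*

*(b) for each $\mu\in\mathcal M$ and $t>0$, the set $\{z:\mu(z)=t\}$ has at most $\Lambda$ elements, and $\{z:\mu(z)<t\}$ is a union of at most $\Lambda$ intervals.*

*Proof.* Let $B(u,u')$ be the set of integers $\prod_\pi\pi^{e_\pi}$, where $\pi$ runs over the primes up to $K$ and $u\le e_\pi<u'$. With $e=2K^3$, put

$$
B=B(0,e),\qquad B^-=B(K,e),\qquad B^+=B(0,e+K).
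$$

For $1\le k\le K$ we have $B^-\subseteq kB\subseteq B^+$. Also

$$
\frac{|B^-|}{|B^+|}\ge\left(\frac{e-K}{e+K}\right)^K\ge\left(1-\frac1{K^2}\right)^K\ge1-\frac1K .
$$

Let $b=\max B^+$, $\sigma=1+1/b$ and $Q=\lceil\log_\sigma b\rceil+1$. Give each $z>0$ the colour $\lfloor\log_\sigma z\rfloor\bmod Q$. For two distinct elements of $zB^+$, the ratio of the larger to the smaller lies in $[\sigma,b]$. Their values of $\lfloor\log_\sigma(\cdot)\rfloor$ thus differ by at least $1$ and at most $Q-1$. So all elements of $zB^+$ have different colours.

The list $\mathcal M$ has one map for each of the $Q!$ orderings of the colours: $\mu(z)$ is the element of $zB$ whose colour comes first. Since $\sigma$ is a fixed rational, colours can be computed in polynomial time by exact comparison with its powers.

For a uniformly random ordering, the element of $zB^+$ whose colour comes first is uniform on $zB^+$. With probability at least $1-1/K$ it lies in $zB^-$. It then belongs to $kzB$ and equals $\mu(kz)$ for every $k\le K$. This proves (a).

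If $\mu(z)=t$, then $z=t/\beta$ for some $\beta\in B$, which leaves at most $|B|$ possibilities. Since $z\le\mu(z)\le bz$, the set $\{\mu<t\}$ contains $(0,t/b)$ and avoids $[t,\infty)$.

As $z$ runs through $[t/b,t)$, the colour of $\beta z$ changes at most $Q$ times for each $\beta\in B$. This interval therefore splits into at most $Q|B|+1$ subintervals, on each of which $\mu(z)=\beta z$ for a fixed $\beta$. Each subinterval meets $\{\mu<t\}$ in an interval. So (b) holds with $\Lambda=Q|B|+2$. □

### 2.4 A dynamic programming model

Fix $\mu\in\mathcal M$. Call item $i$ *aligned* if $\mu(w_i)=\dots=\mu(Kw_i)$. Put $V_i=\{w_i,\dots,Kw_i\}$ if $i$ is aligned, and $V_i=\{w_i\}$ otherwise. In both cases $\mu$ is constant on $V_i$.

Suppose that $\varphi_i(T)\in[0,\infty]$ is a given cost of producing item $i$ from a set $T$ of stocks. The cost of a profile is

$$
\Phi_\mu(P)=\sum_{i\in I}\varphi_i\Bigl(\bigcup_{v\in V_i}P_v\Bigr). \tag{11}
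$$

**Proposition 7** *For fixed $K$, an admissible $s$-profile minimizing (11) can be found with $(n+1)^{3\Lambda s}L^{O(1)}$ operations and evaluations of the $\varphi_i$ on sets of at most $Ks$ stocks.*

*Proof.* Let $W_1,W_2,\dots$ be the nonempty level sets of $\mu$ on $V$, in increasing order of value. Put $U_t=W_1\cup\dots\cup W_t$, with $U_0=\emptyset$. Let $\partial_t$ consist of the thresholds in $U_t$ whose predecessor or successor in $V$ lies outside $U_t$. Then

$$
|W_t|\le\Lambda,\qquad |\partial_t|\le2\Lambda,\qquad \partial_{t+1}\subseteq\partial_t\cup W_{t+1},
$$

where the two bounds follow from Proposition 6(b).

A *partial profile* at stage $t$ assigns a set of at most $s$ stocks to each $v\in U_t$, and satisfies those inclusions (7) whose thresholds all lie in $U_t$. Its cost is the sum of the terms of (11) with $w_i\in U_t$. Its *state* consists of the sets $P_v$ for $v\in\partial_t$ and the two sums in (8), restricted to $U_t$.

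To pass to stage $t+1$, choose the sets $P_v$ for $v\in W_{t+1}$. Each new inclusion involves only thresholds in $\partial_t\cup W_{t+1}$. Each new cost term has $V_i\subseteq W_{t+1}$. Thus the validity of the extension, its additional cost and the new state depend only on the old state and the newly chosen sets. It suffices to keep one cheapest partial profile for each state.

There are at most $n+Km$ stages, $(n+1)^{2\Lambda s+2}$ states per stage and $(n+1)^{\Lambda s}$ extensions per state. At the last stage, take a cheapest profile satisfying (8). □

We can now prove the main result.

**Theorem 8** *Fix $\varepsilon>0$. For every feasible instance of Problem 2 one can compute a feasible solution $x$ respecting Assumption 2.1 with*

*(a) $\operatorname{err}(x)\le\theta+\varepsilon$, in polynomial time;*

*(b) $\operatorname{err}(x)\le\min\{1,\theta\}+\varepsilon$, in time $L^{O(\log\tau)}$, where $\tau=2+\min\{\theta,m\}$.*

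*The constants in the exponents depend only on $\varepsilon$.*

*Proof.* Take an integer $K\ge\max\{2,9/\varepsilon\}$. Put $\ell=1$ in case (a), and $\ell=1+\lceil\log_\rho(K\tau)\rceil$ in case (b). Let $s=\ell R(R+1)$ and

$$
\varphi_i(T)=\min\{c_{ij}:j\in T,\ a_{ij}>0\}, \tag{12}
$$

where an empty minimum is $\infty$.

Apply Proposition 7 to every $\mu\in\mathcal M$ and keep the cheapest result. Produce each item from a stock attaining the minimum in its term of (11). The running time is as claimed. We show below that the cost is finite. The resulting $x$ is then feasible by (8), and respects Assumption 2.1.

Let $S$ be the assortment of $x^*$, with a partition into at most $\ell$ classes to be specified. Let $P$ be the profile of Proposition 4, which does not depend on $\mu$. Denote by $\bar c_i$ the largest stock area in the class of $j_i$.

By (4) and (9), the term of item $i$ in $\Phi_\mu(P)$ is at most $\rho^2f_{ij_i}+\bar c_i$ if $i$ is aligned, and at most $4f_{ij_i}+\bar c_i$ otherwise. Each item fails to be aligned for at most a fraction $1/K$ of the maps. Averaging over $\mathcal M$ and using (5), we obtain

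$$
c(x)\le\Bigl(\rho^2+\frac4K\Bigr)\sum_if_{ij_i}+\sum_i\bar c_i
\le\Bigl(1+\frac7K\Bigr)c(x^*)+\sum_i\bar c_i. \tag{13}
$$

In case (a), use one class. Then $\sum_i\bar c_i\le mC\le\theta c(x^*)$, and the claim follows.

In case (b), let $c_0=c(x^*)/(Km)$. Class $0$ contains the stocks of $S$ with area at most $c_0$. For $u\ge1$, class $u$ contains those with area in $(\rho^{u-1}c_0,\rho^uc_0]$. By (3), every $j\in S$ satisfies

$$
c_j\le\min\{C,c(x^*)\}\le K\min\{\theta,m\}\,c_0,
$$

so there are at most $\ell$ classes. The partition is used only in the analysis, and the algorithm need not know $c_0$. Since $\bar c_i\le\rho c_{j_i}+c_0$, inequality (5) gives

$$
\sum_i\bar c_i\le\Bigl(\min\{1,\theta\}+\frac2K\Bigr)c(x^*).
$$

With (13), this yields $\operatorname{err}(x)\le\min\{1,\theta\}+9/K$. □

If a plant has a largest stock area and a least item area, its yields are bounded. The term $\theta$ can then be removed.

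**Theorem 9** *Fix $\varepsilon>0$ and a positive integer $A$. For feasible instances with all $a_{ij}\le A$, a feasible $x$ with $\operatorname{err}(x)\le\varepsilon$ can be computed in polynomial time; it need not respect Assumption 2.1. On these instances the $p$-median model can also be solved in polynomial time within a factor $1+\varepsilon$ of its own optimum.*

*Proof.* Choose $K>A$ with $\rho^2(1+A/K)\le1+\varepsilon$. Run the preceding algorithm with $s=R(R+1)$ and

$$
\varphi_i(T)=\min\Bigl\{\sum_{j\in T}c_jy_j:\ \sum_{j\in T}a_{ij}y_j\ge d_i,\ y\in\mathbb Z_{\ge0}^T\Bigr\}.
$$

This program has at most $Ks$ variables. Integer programs with a fixed number of variables are solvable in polynomial time [12].

Apply Proposition 4 to the assortment of $x^*$, with one class. For an aligned item, replace each stock $j$ that $x^*$ cuts for it by the stock $j'$ of Proposition 5. For any other item, replace each such stock by $A$ copies of $j''$. By Proposition 5 the demands are still met. The area spent on an item grows by a factor of at most $\rho^2$ in the first case and $A\rho^2$ in the second. Averaging over $\mathcal M$ gives $c(x)\le\rho^2(1+A/K)c(x^*)$.

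For the $p$-median model, use (12) and start from an optimal solution of that model. Both replacements preserve Assumption 2.1. □

### 2.5 Complexity of approximation

An instance of *Label Cover* consists of a bipartite multigraph $(X,Y,E)$ with $E\ne\emptyset$, a label set $[\nu]=\{1,\dots,\nu\}$, and a map $\psi_e:[\nu]\to[\nu]$ for each edge. A labelling $\lambda:X\cup Y\to[\nu]$ satisfies the edge $e=(u,v)$, with $u\in X$ and $v\in Y$, if $\psi_e(\lambda(u))=\lambda(v)$.

We use the following consequence of the PCP and parallel repetition theorems [6], [14]. For every $\delta>0$ there is $\nu\ge2$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a fraction $\delta$ of them.

Call a set of $r$ consecutive integers in $[r^2]$ a *window*. A *net* is a subset of $[r^2]$ that has at most $r$ elements and meets every window.

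**Proposition 10** *For every $\eta>0$ there is an integer $\Delta$ such that the following is NP-hard. Given $r\ge2$ in unary and a list of nonempty sets $T_1,\dots,T_M\subseteq[r^2]$, each of size at most $\Delta$, distinguish between:*

*(yes) some net meets all the sets;*

*(no) every net meets at most $\eta M$ of the sets.*

*Proof.* Take an integer $k_0\ge2/\eta$ and a Label Cover instance for $\delta=1/(2k_0)$. Put $H=36\nu k_0^3$.

*The gadget.* A *letter* is a pair consisting of a vertex and a label. A *point* is a pair $(e,\beta)\in E\times[\nu]$. For $e=(u,v)$, the point $(e,\beta)$ is *covered* by the letters $(u,\alpha)$ with $\psi_e(\alpha)=\beta$ and by the letters $(v,\alpha)$ with $\alpha\ne\beta$. Each point is covered by at least one and at most $2\nu$ letters.

Regard a labelling as a set of letters. Counted with multiplicity, labellings $\lambda_1,\dots,\lambda_k$ cover $(e,\beta)$ exactly

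$$
Z=k+|\{l:\psi_e(\lambda_l(u))=\beta\}|-|\{l:\lambda_l(v)=\beta\}| \tag{14}
$$

times. For a uniformly random point, therefore, $\mathbb EZ=k$. A single labelling that satisfies all edges covers every point exactly once.

Suppose that the Label Cover instance is negative and $1\le k\le k_0$. If $Z=k$ at the point $(e,\lambda_1(v))$, then $\psi_e(\lambda_l(u))=\lambda_1(v)$ for some $l$. So $e$ is satisfied by the labelling that agrees with $\lambda_l$ on $X$ and with $\lambda_1$ on $Y$. This can happen for at most a fraction $k\delta\le1/2$ of the edges. Hence $\Pr[Z\ne k]\ge1/(2\nu)$.

A nonnegative integer $Z\neq k$ satisfies $|\sqrt Z-\sqrt k|\ge1/(3\sqrt k)$. Using $\mathbb EZ=k$, we conclude that

$$
\sqrt k-\mathbb E\sqrt Z=\frac{\mathbb E\bigl[(\sqrt Z-\sqrt k)^2\bigr]}{2\sqrt k}\ge\frac1{36\nu k_0^2}. \tag{15}
$$

*The construction.* Let $r$ be the number of words of $H$ letters. A word covers a sequence of points of the same length if each letter covers the corresponding point. Two distinct words of length $H$ *conflict* if the first letters in which they differ have the same vertex.

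Number the vertices and order the letters in two ways: by increasing vertex, and by decreasing vertex. In both orders, break ties by increasing label. Extend both orders lexicographically to words of length $H$, and let $t(\xi),y(\xi)\in[r]$ be the two ranks of a word $\xi$. Two words conflict exactly when both orders compare them in the same way.

Give $\xi$ the index $(t(\xi)-1)r+y(\xi)$. For each sequence of $H$ points, list the set of indices of the words that cover it. These sets are nonempty and have at most $\Delta=(2\nu)^H$ elements. Since $H$ is constant, the construction is polynomial.

A net contains exactly one element $(t-1)r+y_t$ from each of the $r$ disjoint windows $\{(t-1)r+1,\dots,tr\}$. Such a set meets the other windows if and only if its consecutive elements differ by at most $r$, that is,

$$
y_1\ge y_2\ge\dots\ge y_r .
$$

A nonincreasing partial function from $[r]$ to $[r]$ extends to a nonincreasing total one. Thus the indices of a set of words lie in a common net if and only if no two of the words conflict.

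*Positive instances.* Let $\lambda$ satisfy all edges. The words with all letters in $\lambda$ do not conflict, and they cover every sequence of points. This gives (yes).

*Negative instances.* Let $\mathcal W$ be the set of words whose indices lie in a given net. For a word $\xi$ of length less than $H$, the distinct letters that follow the prefix $\xi$ in members of $\mathcal W$ have distinct vertices. Extend them to a labelling $\lambda_\xi$. Call a word *chosen* if each of its letters belongs to the labelling of the preceding prefix. All members of $\mathcal W$ are chosen.

Draw $H$ independent uniform points. Let $Z_t$ count the chosen words of length $t$ that cover the first $t$ points, so that $Z_0=1$. Given those $t$ points, $Z_{t+1}$ is the count (14) for the $Z_t$ labellings attached to these words. Hence $\mathbb EZ_t=1$ for all $t$, and $Z_t=0$ implies $Z_{t+1}=0$.

By concavity, the conditional expectation of $\sqrt{Z_{t+1}}$ never exceeds $\sqrt{Z_t}$. When $1\le Z_t\le k_0$, it is smaller by at least the amount in (15). Summing over $t$ gives

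$$
\frac1{36\nu k_0^2}\sum_{t=0}^{H-1}\Pr[1\le Z_t\le k_0]\le1-\mathbb E\sqrt{Z_H}\le1 .
$$

So $\Pr[1\le Z_t\le k_0]\le1/k_0$ for some $t<H$. Markov's inequality gives $\Pr[Z_t>k_0]\le1/k_0$. Therefore

$$
\Pr[Z_H>0]\le\Pr[Z_t>0]\le2/k_0\le\eta .
$$

The net meets the set listed for the drawn sequence only if $Z_H>0$. This gives (no). □

**Theorem 11** *Unless P = NP, none of the following algorithms for Problem 2 exists, even if it may disregard Assumption 2.1:*

*(a) for fixed $\theta_0,\varepsilon>0$, a polynomial algorithm with $\operatorname{err}(x)\le\min\{1,\theta_0\}-\varepsilon$ on all feasible instances with $\theta\le\theta_0$;*

*(b) for a fixed integer $N\ge1$ and fixed $\varepsilon>0$, a polynomial algorithm with $\operatorname{err}(x)\le(1-\varepsilon)C/(\gamma d)$ on all feasible instances with $1/N\le C/(\gamma d)\le(1+\varepsilon)/N$;*

*(c) an algorithm that, given a feasible instance and $\varepsilon>0$, achieves $\operatorname{err}(x)\le C/(\gamma d)+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.*

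*Proof.* Let $\eta\le1/2$ be the reciprocal of a fixed integer. Take an instance from Proposition 10 and put $n=r^2$. Choose primes

$$
n<\pi_1<\dots<\pi_n<2\pi_1 .
$$

By the prime number theorem they can be taken of size $O(n^2)$, and so found in polynomial time. The integer $A=(n+1)\pi_n^\Delta/\eta$ is polynomially bounded.

For each set $T_u$, let $\Pi_u=\prod_{j\in T_u}\pi_j$. Among the $n+1$ consecutive integers starting at $\lceil A/\Pi_u\rceil$, each $\pi_j$ divides at most one. Choose one that no $\pi_j$ divides, and multiply it by $\Pi_u$. The result $A_u$ satisfies

$$
A\le A_u\le(1+\eta)A,\qquad \pi_j\mid A_u\iff j\in T_u. \tag{16}
$$

We describe an instance with rational sizes. Multiplying all widths by one common denominator, and all heights by another, gives integers of polynomial length. This changes neither the yields, nor $\theta$ and $C/(\gamma d)$, nor relative errors. The positive integers $D,N,\kappa$ are chosen later.

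- *Stocks.* Stock $j\in[n]$ has size $\pi_j\times(1/\pi_j)$, and thus area $1$. Set $p=q=r$.
- *Window items.* For each of the $g=n-r+1$ windows $\{t,\dots,t+r-1\}$ there is an item of size $\pi_t\times(1/\pi_{t+r-1})$ with demand $D$. Its yield is $1$ for the stocks in the window and $0$ for the others.
- *Set items.* For each $T_u$ there are $\kappa$ items of height $1/A_u$, each with demand $NA_u$. These $m'=\kappa M$ items receive the distinct widths $1-t/(m'(\pi_n+1))$, for $0\le t<m'$.

Each set item has a width $w$ with $\lfloor\pi_j/w\rfloor=\pi_j$ for all $j$. Its yield from stock $j$ is therefore $\pi_j\lfloor A_u/\pi_j\rfloor$. By (16), this equals $A_u$ if $j\in T_u$, and lies between $1$ and $A_u-1$ otherwise.

It follows that the assortment of any feasible solution is a net, and that every net supports a feasible solution. Moreover,

$$
\Gamma=Nm'+gD,\qquad \theta=\frac{m'+g}{\Gamma}.
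$$

In case (yes), a net meeting all the sets gives $c(x^*)=\Gamma$.

In case (no), at least $(1-\eta)m'$ set items must be cut from stocks of yield at most $A_u-1$. Each of them needs an integer number of stocks that is at least $N+N/(A_u-1)$. Since $A_u\le2A$, we get $c(x^*)\ge(1+G)\Gamma$, where

$$
G=\frac{(1-\eta)m'}{\Gamma}\max\Bigl\{1,\frac N{2A}\Bigr\}. \tag{17}
$$

An algorithm with error less than $G$ would thus distinguish the two cases. It remains to choose the parameters.

(a) Fix a positive rational $\theta_1$ with $\min\{1,\theta_0\}-\varepsilon/2\le\theta_1\le\min\{1,\theta_0\}$. Take $\eta<\varepsilon/6$, $N=1$ and $\kappa=g/\eta$, so that $g\le\eta m'$. Let $D$ be the least positive integer for which $\theta\le\theta_1$. By minimality,

$$
\Gamma\le\frac{m'+g}{\theta_1}+g\le\frac{(1+2\eta)m'}{\theta_1}.
$$

Hence $G\ge\theta_1(1-\eta)/(1+2\eta)\ge\theta_1-3\eta>\min\{1,\theta_0\}-\varepsilon$.

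(b) Take $D=NA$ and $\kappa=gA/\eta$. Then $\Gamma\le(1+\eta)Nm'$. Also $C=1$, $d=NA$ and $\gamma=1/\max_uA_u$. By (16) and (17),

$$
\frac1N\le\frac C{\gamma d}\le\frac{1+\eta}N,\qquad
G\ge\frac{1-\eta}{(1+\eta)N}\ge\frac{1-\eta}{(1+\eta)^2}\cdot\frac C{\gamma d}.
$$

Choose $\eta\le\varepsilon$ so small that $(1-\eta)/(1+\eta)^2>1-\varepsilon$.

(c) Use the parameters of (b) with $\eta=1/2$ and $N=36A$. Then (17) gives $G\ge1/(6A)$, while $C/(\gamma d)\le1/(24A)$. With $\varepsilon=1/(24A)$, the assumed algorithm runs in polynomial time and has error less than $G$. □

Part (c) shows in particular that no polynomial algorithm attains bound (1) itself, unless P = NP. Theorems 8(b) and 11(a) together give

**Corollary 12** *Fix $\theta_0>0$ and assume P ≠ NP. On the feasible instances of Problem 2 with $\theta\le\theta_0$, the infimum of the approximation ratios achievable in polynomial time is $1+\min\{1,\theta_0\}$. It is the same whether or not the algorithm must respect Assumption 2.1.*

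Table 1 collects the results. We leave open whether ratio $2+\varepsilon$ is achievable in polynomial time when both $\theta$ and the yields are unbounded.

| Instances | Ratio achieved | Time | Ratio that is NP-hard |
|---|---|---|---|
| $\theta\le\theta_0$, with $\theta_0$ fixed | $1+\min\{1,\theta_0\}+\varepsilon$ | polynomial | $1+\min\{1,\theta_0\}-\varepsilon$ |
| all | $2+\varepsilon$ | quasi-polynomial | $2-\varepsilon$ |
| yields bounded by a constant | $1+\varepsilon$ | polynomial | – |

Table 1. Approximability of Problem 2, for fixed $\varepsilon>0$.

## 3 Numerical comparison

The two existence bounds can be compared on the ten plant instances of [1] using only the figures published there. The size ranges in [1, §1.1] give $C\le6.10\times3.21=19.581$ square metres. Since $\gamma_i\ge w_ih_i$, the quantity $\Gamma$ is at least the net area required, which is listed in [1, Table 2]. Table 2 shows the resulting upper bounds on $\theta$, rounded upwards, beside the values of (1) from [1, Table 4].

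| Instance | $m$ | Net area (m²) | Bound (1), % | Bound on $\theta$, % |
|---|---|---|---|---|
| VR5 | 14 | 38869.52 | 11.28 | 0.71 |
| VR38 | 26 | 656349.90 | 1.92 | 0.08 |
| VR35 | 12 | 152343.70 | 0.85 | 0.16 |
| VR31 | 19 | 117663.50 | 7.05 | 0.32 |
| VR+38 | 35 | 717527.60 | 66.17 | 0.10 |
| VR+35 | 4 | 151436.00 | 3.94 | 0.06 |
| VR+31 | 50 | 1176084.00 | 100.48 | 0.09 |
| OPT32 | 29 | 1002743.00 | 2.19 | 0.06 |
| CH38 | 21 | 89859.39 | 3.30 | 0.46 |
| CH31 | 9 | 87031.62 | 1.48 | 0.21 |

Table 2. Guaranteed relative error of the $p$-median model on the plant instances.

By Proposition 3, the optimum of the $p$-median model is within 0.71% of the true optimum on all ten instances. The gain is largest on VR+31, where one small demand makes (1) exceed 100% and $\theta$ stays below 0.09%.
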